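\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
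\newcommand{\zo}{\bz^{\circ}}
\newcommand{\yo}{\by^{\circ}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Optimal Reduced Dimension for $\ell^{0}$ Sparse Approximation\\ over Large Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far $\ell^0$ sparse approximation can be compressed by a linear map when nothing is assumed about the conditioning of the dictionary. From $m$ nonadaptive linear measurements of a signal, one must find, with constant probability, a code with $k'\ge k$ atoms whose squared error is within a factor $1+\eps$ of that of the best code with $k$ atoms. When the number $n$ of atoms exceeds a fixed polynomial in $k$ and $1/\eps$, we prove that the least $m$ that suffices for every dictionary is, up to absolute constants,
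\[
k+\frac{k\log(n/k)}{\log(1+\eps)}+\frac{\max\{2k-k',0\}\,\log(n/k)}{\eps^2}.
\]
Thus $1.99k$ atoms save only a constant factor over $k$ atoms, and the term in $\eps^{-2}$ vanishes at exactly $2k$ atoms. The upper bound is attained by one random projection followed by two reduced $\ell^0$ problems. These are solved exactly, or else the suboptimality of the solver is passed on additively. The lower bound holds even when the measurements and the decoder are designed for the dictionary, so it also covers randomized low rank approximation. For large dictionaries we further obtain the optimal dimension for the $\ell^0$ penalized problem at small $\eps$, and the optimal dependence on the smallest sparse singular value when $k'$ exceeds $k$ by a small fixed fraction.
\end{abstract}

\section{Introduction}

Let $\bx\in\R^d$ be a signal and $\bD\in\R^{d\times n}$ a dictionary with $n$ atoms, and write $Q(\bz)=\|\bx-\bD\bz\|_2^2$. The $\ell^0$ sparse approximation problem has the penalized form
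\begin{equation}\label{eq:pen}
\min_{\bz\in\R^n} L(\bz)=Q(\bz)+\lambda\|\bz\|_0
\end{equation}
and the constrained form
\begin{equation}\label{eq:con}
Q^*=\min_{\|\bz\|_0\le k}Q(\bz).
\end{equation}
\citet{Yang2017} analyze proximal gradient descent (PGD) for (\ref{eq:pen}) without the Restricted Isometry Property (RIP), and they speed it up in two ways. Their PGD-RDR replaces $(\bx,\bD)$ by $(\bT\bx,\bT\bD)$ for a random projection $\bT\in\R^{m\times d}$. Their PGD-RMA replaces $\bD$ by a low rank approximation $\bU\bU^\top\bD$, which amounts to taking $\bT=\bU^\top$, a map computed from the dictionary. In both cases the cost of an iteration is proportional to $m$. Their results bound the distance between the reduced and the original solutions. They leave open how small $m$ can be, and whether adapting $\bT$ to the dictionary helps.

We study these questions for the requirement
\begin{equation}\label{eq:goal}
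\|\hat\bz\|_0\le k',\qquad Q(\hat\bz)\le(1+\eps)Q^*,
\end{equation}
where $k'\ge k$ is the number of atoms allowed in the output. Earlier work treats the two ends of the range. For $k'=k$ and small $\eps$, \citet{Mai2023} prove that $\Theta(k\log(n/k)/\eps^2)$ rows are necessary and sufficient when $\bT$ is independent of $\bD$ and the decoder sees only $\bT\bx$ and $\bT\bD$. For the identity dictionary and $k'=2k$, $\cO(k\log n/\eps)$ rows suffice and $\Omega(k\log(n/k)/\eps)$ are necessary \citep{Price2011}. The same contrast is known in statistics: selecting one predictor from a finite list gives a slow rate, while mixing two gives a fast rate \citep{Audibert2007,Gaiffas2011,Liang2015}. Sketches for convex programs and for other regularizers are studied by \citet{Pilanci2015} and \citet{YangLi2023}. To our knowledge, the answer was not known for general dictionaries when $k<k'<2k$. Nor was it known for $k'=k$ when the dictionary is available in full, which is the usual situation in sparse coding.

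Our main result, Theorem~\ref{thm:main}, covers every $k'$ and every $\eps>0$. If $n$ exceeds a fixed polynomial in $k$ and $1/\eps$, the number of nonadaptive linear measurements needed for (\ref{eq:goal}) on the worst dictionary is of order
\begin{equation}\label{eq:formula}
k+\frac{k\log(n/k)}{\log(1+\eps)}+\frac{\max\{2k-k',0\}\,\log(n/k)}{\eps^2}.
\end{equation}
Each atom by which the output falls short of $2k$ costs about $\log(n/k)/\eps^2$ measurements. The upper bound uses a map that ignores the dictionary, and the lower bound allows a map and a decoder that know it. Hence no low rank approximation improves on random projection in the worst case, beyond a constant factor. Running time is not restricted in either bound.

Two further results hold for large dictionaries. Suppose that the atoms have unit norm and any $2k$ of them have smallest singular value at least $\kappa$. For $k'=(1+\gamma)k$ with $\gamma>0$ small and fixed, and $\eps\le1$, the optimal dimension is then of order $k\log(n/k)/(\eps(\eps+\kappa^2))$ (Theorem~\ref{thm:kappa}). This quantifies the cost of working without RIP. For the penalized problem with $\min L\le\lambda k$ and small $\eps$, the optimal dimension is of order $k\log(n/k)/\eps^2$, and the global minimizer of the reduced problem of PGD-RDR attains it (Theorem~\ref{thm:pen}).

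Our algorithm is a variant of the empirical star procedure of \citet{Audibert2007}, and for $k'=2k$ its analysis is essentially his argument in the geometric form of \citet{Liang2015}. The new step for $k'<2k$ is to show that the slow rate is paid only for the choice of $2k-k'$ atoms, although the algorithm never searches over such choices. The lower bound rests on a dictionary in which every good code with at most $2k-r$ atoms encodes, up to a negligible error, an \emph{integer} vector of dimension about $r\log(n/k)$. Integer vectors cannot be averaged, so the extra atoms are useless. The construction combines the encoding of local assignments by columns \citep{Arora1997}, distance amplification \citep{Alon1992}, and a version modulo one of an expander inequality of \citet{Berinde2008}. As in \citet{Mai2023}, heavy rows enforce linear constraints. As in \citet{Price2011}, the capacity of a Gaussian channel limits what the measurements reveal.

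\subsection*{Notations}
Matrices and vectors are set in bold. The support of $\bz$ is $\supp(\bz)$, and $\bz$ is $k$-sparse if $\|\bz\|_0\le k$. The matrix $\bD_S$ consists of the atoms indexed by $S$, and $\bz^*$ is a minimizer in (\ref{eq:con}). We assume $1\le k\le k'\le n$ and put
\[
\Lambda=\log(en/k),\qquad r=\max\{2k-k',0\},\qquad \gamma=(k'-k)/k .
\]
Logarithms are natural. A dictionary is \emph{$\kappa$-conditioned} if its atoms have unit norm and $\|\bD\bz\|_2\ge\kappa\|\bz\|_2$ for all $2k$-sparse $\bz$. We write $\|\bu\|_{\Z}$ for the $\ell^1$-distance from $\bu$ to the nearest integer vector. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Two-Stage Randomized Dimension Reduction for $\ell^0$ Sparse Approximation}

This section proves the upper bounds. We assume $k'\le 2k$ here, since a larger budget can be left unused.

\subsection{Algorithm}

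\begin{definition}[Norm preserving map]\label{def:jl}
A random matrix $\bT\in\R^{m\times d}$ is norm preserving with constant $c_T$ if, for every $\bv\in\R^d$ and $0<\eta\le1/2$,
\[
\Pr\Big[\big|\|\bT\bv\|_2^2-\|\bv\|_2^2\big|>\eta\|\bv\|_2^2\Big]\le 2e^{-m\eta^2/c_T}.
\]
\end{definition}

Matrices with independent $\mathcal N(0,1/m)$ entries, which we call Gaussian, have this property with an absolute constant. So do the sign matrices of \citet{Achlioptas2003}. Let $\bar\bD=\bT\bD$ and $\bar Q(\bz)=\|\bT\bx-\bar\bD\bz\|_2^2$. Algorithm~\ref{alg:two} selects $k$ atoms for the reduced problem, keeps them, and then selects $k'-k$ more.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Two-Stage Randomized Dimension Reduction}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE The reduced data $\bT\bx$ and $\bar\bD$, the sparsity levels $k\le k'\le 2k$, a tolerance $\xi\ge0$.
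\STATE Find $\tilde\bz$ that minimizes $\bar Q$ over the $k$-sparse vectors, up to additive error $\xi$.
\STATE Choose a set $\tilde S\supseteq\supp(\tilde\bz)$ of size $k$, and let $\mathcal Z=\{\bz:|\supp(\bz)\setminus\tilde S|\le k'-k\}$.
\STATE Find $\hat\bz$ that minimizes $\bar Q$ over $\mathcal Z$, up to additive error $\xi$.
\ENSURE The $k'$-sparse code $\hat\bz$.
\end{algorithmic}
\end{algorithm}

Once the span of $\bar\bD_{\tilde S}$ is projected out, Step 3 is again a problem of the form (\ref{eq:con}) in $\R^m$. Any $\ell^0$ solver can therefore be used for both stages, including PGD with hard thresholding at $\cO(mn)$ operations per iteration. The tolerance $\xi$ stands for the suboptimality of that solver. We do not bound $\xi$ for any polynomial time method, and solving such problems exactly is NP-hard \citep{Natarajan1995}.

\subsection{Theoretical Analysis}

Call $\bT$ \emph{$\eta$-accurate} if, for every $S$ with $|S|\le3k$ and all $\bu,\bv$ in the span of $\bx$ and $\bD_S$,
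\begin{equation}\label{eq:acc}
|\langle\bT\bu,\bT\bv\rangle-\langle\bu,\bv\rangle|\le\eta\|\bu\|_2\|\bv\|_2 .
\end{equation}
Lemma~\ref{lem:acc} is the standard net bound. Lemma~\ref{lem:cancel} shows that the second stage turns an error of order $\eta$ into one of order $\eta^2$. Theorem~\ref{thm:upper} follows by choosing the reference point $\ba$ in Lemma~\ref{lem:cancel} suitably. Below, $C_T$ depends only on $c_T$.

\begin{lemma}[Accuracy on sparse spans]\label{lem:acc}
Let $\bT$ be norm preserving, $0<\eta\le1/2$ and $0<\delta<1$. If $m\ge C_T(k\Lambda+\log(1/\delta))/\eta^2$, then $\bT$ is $\eta$-accurate with probability at least $1-\delta/2$.
\end{lemma}

\begin{lemma}[The second stage cancels the first order error]\label{lem:cancel}
Let $0<\mu\le1/4$, and let $\bT$ be $\eta$-accurate with $\eta\le\mu/16$. Suppose that a $k$-sparse vector $\ba$ satisfies
\begin{equation}\label{eq:gain}
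\min_{\bz\in\mathcal Z}\bar Q(\bz)\le\bar Q(\ba)+\xi-\mu\|\bD(\tilde\bz-\ba)\|_2^2 .
\end{equation}
Then
\begin{equation}\label{eq:first}
Q(\hat\bz)\le Q(\ba)+3\xi+\frac{32\eta^2}{\mu}Q(\ba).
\end{equation}
If in addition $Q(\ba)\le Q(\tilde\bz)$, then
\begin{equation}\label{eq:second}
Q(\hat\bz)\le\bar Q(\tilde\bz)+\big(Q(\ba)-\bar Q(\ba)\big)+3\xi+\frac{32\eta^2}{\mu}Q(\ba).
\end{equation}
\end{lemma}

\begin{theorem}[The two-stage solution is nearly optimal for the original problem]\label{thm:upper}
Fix $\bx$ and $\bD$. Let $\bT$ be norm preserving, $0<\eps\le1$ and $0<\delta<1$. With probability at least $1-\delta$, every possible output of Algorithm~\ref{alg:two} satisfies
\[
Q(\hat\bz)\le(1+\eps)Q^*+5\xi
\]
under either of the following conditions:
\begin{enumerate}
\item[(a)] $\displaystyle m\ge C_T\Big(\frac{k\Lambda+\log(1/\delta)}{\eps}+\frac{r\log(en/r)+\log(1/\delta)}{\eps^2}\Big)$, where the second fraction is omitted if $r=0$;
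\item[(b)] $\bD$ is $\kappa$-conditioned and $\displaystyle m\ge C_T\,\frac{k\Lambda+\log(1/\delta)}{\eps(\eps+\gamma\kappa^2)}$.
\end{enumerate}
If instead $\eps>1$, $\bT$ is Gaussian, $\xi=0$ and $m\ge C(k+k\Lambda/\log(1+\eps))$, then (\ref{eq:goal}) holds with probability at least $2/3$.
\end{theorem}

\begin{remark}
Two $k$-sparse codes that share $r$ atoms can be averaged within the budget $k'=2k-r$. The codes that contain a given $r$-set therefore behave like a convex class, and accuracy $\sqrt\eps$ is enough to compare them with each other. Accuracy $\eps$ is needed only to compare the $\binom nr$ classes. This explains the two terms in (a).
\end{remark}

\section{Lower Bounds for Reductions That Depend on the Dictionary}

We now show that Theorem~\ref{thm:upper} cannot be improved by another choice of linear map or decoder.

\begin{definition}[Optimal reduced dimension]\label{def:scheme}
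A \emph{scheme} of dimension $m$ for $\bD$ is a random pair $(\bT,\cA)$, where $\bT\in\R^{m\times d}$ and $\cA\colon\R^m\to\R^n$ is measurable. Its law may depend on $\bD$ in any way, but not on $\bx$. The scheme \emph{succeeds} if, for every $\bx$, the code $\hat\bz=\cA(\bT\bx)$ satisfies (\ref{eq:goal}) with probability at least $2/3$. We write $m^*$ for the least $m$ such that every dictionary with $n$ atoms, in any dimension $d$, has a successful scheme of dimension $m$. We define $m^*_\kappa$ in the same way for $\kappa$-conditioned dictionaries.
\end{definition}

\subsection{Construction}

The hard dictionaries have two kinds of rows. The rows of a matrix $\bA$ impose constraints, and the rows of a matrix $\bB$ carry the information that the decoder must recover.

\begin{definition}[Rigid system]\label{def:rigid}
Let $\bA$ and $\bB$ have the same number of columns, at most $\sqrt{nk}$, and let $\bB$ have $N$ rows. Let $\zo$ be a random $0/1$ vector with exactly $k$ ones, and let $\yo=\bB\zo$. For $5\le K\le N$ and $\nu>0$, the system $(\bA,\bB,\zo)$ is \emph{$(K,\nu)$-rigid at sparsity $k'$} if:
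\begin{enumerate}
\item[(R1)] $\|\yo\|_2=1$ always, $\Cov(\yo)\preceq\bI/N$, and $\Pr[\|\yo-\by\|_2\le1/2]\le e^{-K}$ for every $\by$;
\item[(R2)] $\bA\zo$ takes at most $e^{K/10}$ values;
\item[(R3)] $\|\bA(\bz-\zo)\|_2^2+\|\bB\bz\|_2^2\ge1-\nu$ for every value of $\zo$ and every $k'$-sparse $\bz$.
\end{enumerate}
\end{definition}

By (R1) and (R2), many well separated points of the unit sphere satisfy the same constraints. Their averages lie well inside the sphere, and (R3) says that $k'$ atoms cannot get there. To prove (R3) we use a matrix that detects a small number of fractional entries.

\begin{lemma}[Expansion modulo one]\label{lem:exp}
Let $1\le t\le N$ be integers and $\Delta=4\lceil\log(eN/t)\rceil$. There is $\bH\in\{0,1\}^{128t\Delta\times N}$ with $\Delta$ ones in each column such that:
\begin{enumerate}
\item[(a)] $\|\bH\bu\|_{\Z}\ge\frac\Delta2\|\bu\|_{\Z}$ whenever $\bu$ has at most $t$ non-integer entries;
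\item[(b)] for every integer $W\ge1$, $\bH$ maps the $0/1$ vectors with at most $W$ ones to at most $(e+eW/t)^{128t\Delta}$ values.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rigidity up to $2k-r$ atoms]\label{lem:rigid}
Let $1\le r\le k$ and $n/k\ge(2k/r)^C$. For every $\nu>0$ there is a system that is $(K,\nu)$-rigid at sparsity $2k-r$, with $K\ge cr\Lambda$. It also satisfies $\|\bA(\bz-\zo)\|_2^2>150$ whenever $\|\bz\|_0<k$.
\end{lemma}

\begin{lemma}[Rigidity under a conditioning bound]\label{lem:soft}
There is an absolute constant $\gamma_0\in(0,1)$ with the following property. If $n/k\ge C$, then there are $\zo$ and $K\ge ck\Lambda$ such that, with $\bB=\bI/\sqrt k$:
\begin{enumerate}
\item[(a)] $(\mathbf 0,\bB,\zo)$ is $(K,1)$-rigid at every sparsity;
\item[(b)] for $0<\kappa\le1/2$ there is $\bA$, whose columns have a common squared norm of at most $1/(2\kappa^2k)$, such that $(\bA,\bB,\zo)$ is $(K,4\kappa^2/\gamma_0)$-rigid at every sparsity $k'\le(1+\gamma_0)k$.
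\end{enumerate}
\end{lemma}

A map designed for one rigid system could simply record the $N$ coordinates belonging to $\bB$. We prevent this by hiding the signal in one of many copies. Given a $(K,\nu)$-rigid system and $\eps>0$, let
\begin{equation}\label{eq:param}
\tau=\min\{1,640(\eps+\nu)\},\qquad V=\frac{\tau}{640\eps},\qquad J=\big\lfloor\sqrt{n/k}\big\rfloor,\qquad p=JN,\qquad \sigma^2=\frac Vp .
\end{equation}
Either $\tau=1$ or $V\ge1$, so $V>(1-\tau)^2$. Define $\omega>0$ by $\omega^2k=\min\{\tau/64,\,V-(1-\tau)^2\}$.

The \emph{hard dictionary} $\bD$ is block diagonal. It has $J$ copies of the stacked matrix $[\bA;\bB;\omega\bI]$, followed by an identity block that brings the number of atoms to $n$. It has full column rank.

The \emph{hard signal} is generated from $\zo$, a uniform index $\iota\in\{1,\dots,J\}$ and a standard Gaussian vector $\bg\in\R^p$, all independent. Place $[\bA\zo;\tau\yo;\mathbf 0]$ in the rows of copy $\iota$ and zeros elsewhere. Then add $\sigma\bg$ to the $p$ rows that belong to the copies of $\bB$. We write $Q^\circ$ for the value of $Q$ at the code that equals $\zo$ in copy $\iota$ and vanishes elsewhere.

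\subsection{Theoretical Analysis}

\begin{lemma}[Rigidity forces a large dimension]\label{lem:info}
Let $n/k\ge4\max\{1,\eps^{-8}\}$. Build the hard dictionary and signal from a system that is $(K,\nu)$-rigid at sparsity $k'$. Then $\Pr[Q^\circ\le20V]\ge0.9$. Suppose that a deterministic pair $(\bT,\cA)$ returns, with probability at least $1/2$, a $k'$-sparse $\hat\bz$ with $Q(\hat\bz)\le Q^\circ+\tau/32$. Then
\begin{equation}\label{eq:low}
m+1\ge\frac{K}{2000\log(1+\tau\eps)} .
\end{equation}
Moreover, every successful scheme for the hard dictionary satisfies (\ref{eq:low}).
\end{lemma}

Combining Lemma~\ref{lem:info} with the rigid systems above and with Theorem~\ref{thm:upper} gives the main result.

\begin{theorem}[Optimal reduced dimension for every output sparsity]\label{thm:main}
Let $\eps>0$ and $k\le k'\le n$. Assume
\begin{equation}\label{eq:size}
n/k\ge C\max\{1,\eps^{-8}\},
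\end{equation}
and, if $r\ge1$, also $n/k\ge(2k/r)^C$. Then
\[
c\Big(k+\frac{k\Lambda}{\log(1+\eps)}+\frac{r\Lambda}{\eps^2}\Big)\le m^*\le C\Big(k+\frac{k\Lambda}{\log(1+\eps)}+\frac{r\Lambda}{\eps^2}\Big).
\]
The upper bound is attained by Algorithm~\ref{alg:two} with a Gaussian $\bT$ and $\xi=0$. The lower bound holds for a dictionary with unit norm atoms and full column rank.
\end{theorem}

\begin{theorem}[Dependence on the conditioning]\label{thm:kappa}
Let $0<\eps,\kappa\le1$ and $0\le\gamma\le\gamma_0$, and assume (\ref{eq:size}). Then
\[
\frac{ck\Lambda}{\eps(\eps+\kappa^2)}\le m^*_\kappa\le\frac{Ck\Lambda}{\eps(\eps+\gamma\kappa^2)} .
\]
The two bounds are of the same order for each fixed $\gamma\in(0,\gamma_0]$.
\end{theorem}

\begin{theorem}[Optimal reduced dimension for the penalized problem]\label{thm:pen}
Let $k\ge2$ and $0<\eps\le c$, and assume (\ref{eq:size}). Given $\bD$ and $\lambda>0$, require a scheme to achieve $L(\hat\bz)\le(1+\eps)\min L$ with probability at least $2/3$, for every $\bx$ with $\min L\le\lambda k$. The least dimension for which this is possible for all $\bD$ with $n$ atoms and all $\lambda$ is $\Theta(k\Lambda/\eps^2)$. It is attained by a Gaussian $\bT$ and a global minimizer of $\bar Q(\bz)+\lambda\|\bz\|_0$.
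\end{theorem}

\begin{remark}[Misspecified sparse regression]
Every centered Gaussian law of $n$ covariates and a response is the law of $[\bD,\bx]^\top\bg$ for some $\bD$ and $\bx$, with $\bg$ standard Gaussian. The prediction risk of $\bz$ is then $Q(\bz)$, and for Gaussian $\bT$ the rows of $\sqrt m\,\bT[\bD,\bx]$ are $m$ independent samples. Under its assumptions on $n$, Theorem~\ref{thm:main} therefore gives the minimax sample size for a $k'$-sparse estimator to come within a factor $1+\eps$ of the best $k$-sparse predictor. The answer is (\ref{eq:formula}) whether or not the covariance of the covariates is known.
\end{remark}

\subsection*{Assumptions for Our Analysis}
Theorem~\ref{thm:upper}(a) assumes nothing about the dictionary. The lower bounds need $n$ to be large. Some such condition is necessary, because $\bT=\bD^\top$ preserves the problem exactly with $m=n$. We have not optimized the exponents, and the exponent $C$ of $2k/r$ is large. When $k'\le1.99k$, that condition only asks $n/k$ to exceed a constant.

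The hard dictionaries have full column rank, so they satisfy the nonsingularity assumption of \citet{Yang2017}. Those built from Lemma~\ref{lem:rigid} are badly conditioned. Theorem~\ref{thm:upper}(b) shows that this is unavoidable when $\gamma\in(0,1)$ is fixed and $\eps\to0$. Finally, the lower bounds concern measurements chosen before the signal is seen, and they say nothing about adaptive measurements.

\section{Conclusions}
For large dictionaries and nonadaptive linear measurements, the optimal reduced dimension for $\ell^0$ sparse approximation is given by (\ref{eq:formula}). A random projection followed by two $\ell^0$ problems attains it, and knowledge of the dictionary does not help in the worst case. For well conditioned dictionaries, any fixed fraction of extra atoms removes the term in $\eps^{-2}$. Without a conditioning assumption, it takes a doubling of the sparsity. The exact dependence on $\kappa$ for $\gamma_0<\gamma<1$ and for $\gamma\to0$ remains open, as does the adaptive case.

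\begin{thebibliography}{99}

\bibitem[Achlioptas(2003)]{Achlioptas2003}
D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{Journal of Computer and System Sciences}, 66(4), 2003.

\bibitem[Alon et~al.(1992)]{Alon1992}
N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. \emph{IEEE Transactions on Information Theory}, 38(2), 1992.

\bibitem[Arora et~al.(1997)]{Arora1997}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences}, 54(2), 1997.

\bibitem[Audibert(2007)]{Audibert2007}
J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.

\bibitem[Berinde et~al.(2008)]{Berinde2008}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton Conference}, 2008.

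\bibitem[Ga\"iffas and Lecu\'e(2011)]{Gaiffas2011}
S.~Ga\"iffas and G.~Lecu\'e. Hyper-sparse optimal aggregation. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Halko et~al.(2011)]{Halko2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53(2), 2011.

\bibitem[Liang et~al.(2015)]{Liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Mai et~al.(2023)]{Mai2023}
T.~Mai, A.~Munteanu, C.~Musco, A.~B. Rao, C.~Schwiegelshohn, and D.~P. Woodruff. Optimal sketching bounds for sparse linear regression. In \emph{AISTATS}, 2023. arXiv:2304.02261.

\bibitem[Natarajan(1995)]{Natarajan1995}
B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24(2), 1995.

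\bibitem[Pilanci and Wainwright(2015)]{Pilanci2015}
M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Transactions on Information Theory}, 61(9), 2015.

\bibitem[Price and Woodruff(2011)]{Price2011}
E.~Price and D.~P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011. arXiv:1110.4414.

\bibitem[Yang and Li(2023)]{YangLi2023}
Y.~Yang and P.~Li. Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806, 2023.

\bibitem[Yang et~al.(2017)]{Yang2017}
Y.~Yang, J.~Feng, N.~Jojic, J.~Yang, and T.~S. Huang. On the suboptimality of proximal gradient descent for $\ell^0$ sparse approximation. arXiv:1709.01230, 2017.

\end{thebibliography}

\section{Proofs}

We often use the identity
\begin{equation}\label{eq:quad}
\bar Q((1-s)\bz+s\bz')=(1-s)\bar Q(\bz)+s\bar Q(\bz')-s(1-s)\|\bar\bD(\bz-\bz')\|_2^2 .
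\end{equation}

\subsection{Proof of Lemma~\ref{lem:acc}}
\begin{proof}
It suffices to treat $\binom nk^3\le e^{3k\Lambda}$ subspaces, each of dimension at most $3k+1$. The unit sphere of each has a $1/4$-net with at most $9^{3k+1}$ points. The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on such a net. Apply Definition~\ref{def:jl} with $\eta/2$ to all net points. Then (\ref{eq:acc}) fails with probability at most $2\cdot9^{3k+1}e^{3k\Lambda}e^{-m\eta^2/(4c_T)}\le\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cancel}}
\begin{proof}
Let $\rho_1=\|\bD(\tilde\bz-\ba)\|_2$, $\rho_2=\|\bD(\hat\bz-\tilde\bz)\|_2$ and $\rho=\rho_1+\rho_2$. The vectors $\ba,\tilde\bz,\hat\bz$ use at most $3k$ atoms in total, so (\ref{eq:acc}) applies to them.

By Step 3 and (\ref{eq:gain}), $\bar Q(\hat\bz)\le\bar Q(\ba)+2\xi-\mu\rho_1^2$. The midpoint of $\hat\bz$ and $\tilde\bz$ lies in $\mathcal Z$, so (\ref{eq:quad}) gives
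\[
\bar Q(\hat\bz)-\xi\le\tfrac12\bar Q(\hat\bz)+\tfrac12\bar Q(\tilde\bz)-\tfrac14\|\bar\bD(\hat\bz-\tilde\bz)\|_2^2 .
\]
Since $\bar Q(\tilde\bz)\le\bar Q(\ba)+\xi$ and $\|\bar\bD(\hat\bz-\tilde\bz)\|_2^2\ge\rho_2^2/2$, this yields $\bar Q(\hat\bz)\le\bar Q(\ba)+3\xi-\rho_2^2/4$. As $\max\{\rho_1,\rho_2\}\ge\rho/2$ and $\mu\le1/4$,
\begin{equation}\label{eq:star}
\bar Q(\hat\bz)\le\bar Q(\ba)+3\xi-\mu\rho^2/4 .
\end{equation}

Let $\psi=Q-\bar Q$. Expanding both squares around $\ba$ and using (\ref{eq:acc}), we get, for $\bz\in\{\tilde\bz,\hat\bz\}$,
\begin{equation}\label{eq:psi}
|\psi(\bz)-\psi(\ba)|\le\theta:=\eta\big(\rho^2+2\rho\sqrt{Q(\ba)}\big).
\end{equation}
Together with (\ref{eq:star}), this gives
\begin{equation}\label{eq:mid}
Q(\hat\bz)\le Q(\ba)+3\xi+\theta-\mu\rho^2/4 .
\end{equation}
Because $2\eta\le\mu/8$,
\[
2\theta-\frac{\mu\rho^2}{4}\le4\eta\rho\sqrt{Q(\ba)}-\frac{\mu\rho^2}{8}\le\frac{32\eta^2}{\mu}Q(\ba),
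\]
and (\ref{eq:first}) follows. If $Q(\ba)\le Q(\tilde\bz)$, then (\ref{eq:psi}) gives $Q(\ba)\le\bar Q(\tilde\bz)+\psi(\ba)+\theta$. Substituting this for the first term on the right of (\ref{eq:mid}) proves (\ref{eq:second}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Condition (a).} For each set $R$ of $r$ atoms, fix a minimizer $\ba_R$ of $Q$ among the vectors with at most $k-r$ nonzero entries outside $R$. These vectors are $k$-sparse and do not depend on $\bT$. Let $\eta=\sqrt\eps/128$. By Lemma~\ref{lem:acc}, Definition~\ref{def:jl} and a union bound, the following hold with probability at least $1-\delta$: the map $\bT$ is $\eta$-accurate and, if $r\ge1$,
\begin{equation}\label{eq:anchor}
|Q(\bz)-\bar Q(\bz)|\le\tfrac\eps8Q(\bz)\quad\text{for $\bz=\bz^*$ and for all $\binom nr$ vectors $\bz=\ba_R$.}
\end{equation}

Choose any $R\subseteq\tilde S$ of size $r$ and let $\ba=\ba_R$. Since $k-r=k'-k$, the midpoint of $\ba$ and $\tilde\bz$ lies in $\mathcal Z$. By (\ref{eq:quad}), (\ref{eq:acc}) and $\bar Q(\tilde\bz)\le\bar Q(\ba)+\xi$, inequality (\ref{eq:gain}) holds with $\mu=1/8$. We have $\eta\le\mu/16$ and $32\eta^2/\mu=\eps/64$. If $r=0$, then $Q(\ba)=Q^*$ and (\ref{eq:first}) completes the proof.

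Let $r\ge1$. The vector $\tilde\bz$ has at most $k-r$ nonzero entries outside $R$, so
\[
Q(\ba)\le Q(\tilde\bz)\le2\bar Q(\tilde\bz)\le2\bar Q(\bz^*)+2\xi\le3Q^*+2\xi .
\]
Now (\ref{eq:second}) and (\ref{eq:anchor}) give
\[
Q(\hat\bz)\le\Big(1+\frac\eps8\Big)Q^*+4\xi+\frac{9\eps}{64}(3Q^*+2\xi)\le(1+\eps)Q^*+5\xi .
\]

\emph{Condition (b).} Let $\mu=\gamma\kappa^2/32$. If $\eps>\mu$, Lemma~\ref{lem:acc} applies with $\eta=\eps/3$. Since $\bar Q(\hat\bz)\le\bar Q(\bz^*)+2\xi$, we obtain $Q(\hat\bz)\le((1+\eta)Q^*+2\xi)/(1-\eta)\le(1+\eps)Q^*+3\xi$.

If $\eps\le\mu$, then $k'>k$ and Lemma~\ref{lem:acc} applies with $\eta=\sqrt{\mu\eps}/16\le\mu/16$. Here $32\eta^2/\mu=\eps/8$, so by (\ref{eq:first}) it suffices to verify (\ref{eq:gain}) for $\ba=\bz^*$. We use Maurey's sampling argument. Let $\bh=\bz^*-\tilde\bz$, $\rho_1=\|\bD\bh\|_2$ and $F=\supp(\bz^*)\setminus\tilde S$. Draw $j_1,\dots,j_{k'-k}$ independently and uniformly from $F$, and set
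\[
\bh'=\sum_{j\in\tilde S}h_j\be_j+\frac{|F|}{k'-k}\sum_{l=1}^{k'-k}h_{j_l}\be_{j_l},
\]
where $\be_j$ is a coordinate vector. If $F$ is empty, set $\bh'=\bh$. Then $\E\bh'=\bh$ and
\[
\E\|\bar\bD(\bh'-\bh)\|_2^2\le\frac{|F|}{k'-k}\sum_{j\in F}h_j^2\|\bar\bD\be_j\|_2^2\le\frac{3\|\bh\|_2^2}{2\gamma}\le\frac{3\rho_1^2}{2\gamma\kappa^2}.
\]
For $s=\gamma\kappa^2/8$, the vector $\tilde\bz+s\bh'$ always lies in $\mathcal Z$. By (\ref{eq:quad}) and $\gamma\kappa^2\le1$,
\[
\E\bar Q(\tilde\bz+s\bh')\le\bar Q(\bz^*)+\xi-\frac{s(1-s)}2\rho_1^2+\frac{3s^2}{2\gamma\kappa^2}\rho_1^2\le\bar Q(\bz^*)+\xi-\Big(\frac s2-\frac{2s^2}{\gamma\kappa^2}\Big)\rho_1^2 .
\]
The last bracket equals $\mu$, which proves (\ref{eq:gain}).

\emph{The case $\eps>1$.} If $1+\eps\le150^2$, apply (a) with $\eps=1$ and $\delta=1/3$, noting that $r\log(en/r)\le k\Lambda$. Otherwise let $s=(1+\eps)^{1/4}$. We use Proposition 10.4 of \citet{Halko2011}: if $m-l\ge4$ and $s\ge1$, an $m\times l$ matrix with independent standard normal entries has smallest singular value at most $(m-l+1)/(es\sqrt m)$ with probability at most $s^{-(m-l)}$. Apply it to the $\binom nk$ spans of $\bx$ and $k$ atoms, whose dimensions satisfy $l\le k+1\le m/2$. Except with probability $e^{k\Lambda}s^{-m/2}\le0.1$, we have $Q(\bz)\le4e^2s^2\bar Q(\bz)$ for all $k$-sparse $\bz$. The same argument with $\binom nk^2$ spans of dimension at most $2k+1$ gives this inequality for all $2k$-sparse $\bz$, again except with probability $0.1$, and this is the version we use. By Markov's inequality, $\bar Q(\bz^*)\le5Q^*$ with probability at least $0.8$. Hence, with probability at least $0.7$,
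\[
Q(\hat\bz)\le4e^2s^2\bar Q(\hat\bz)\le4e^2s^2\bar Q(\bz^*)\le150s^2Q^*\le(1+\eps)Q^*.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}
\begin{proof}
Split the rows into $\Delta$ groups of $128t$ rows. Give each column a one in a uniformly random row of each group, independently. In an ordered list of $l\le t$ columns, call a one a \emph{collision} if an earlier column of the list has a one in the same row. The number of collisions does not depend on the order.

Each of the $\Delta l$ ones is a collision with conditional probability at most $l/(128t)$. So there are more than $\Delta l/4$ collisions with probability at most
\[
2^{\Delta l}\Big(\frac{l}{128t}\Big)^{\Delta l/4}=\Big(\frac l{8t}\Big)^{\Delta l/4}\le\Big(\frac lt\cdot\frac e8\cdot e^{-\Delta/4}\Big)^l\le\Big(\frac l{8N}\Big)^l .
\]
Summing over all sets of at most $t$ columns gives at most $\sum_{l\ge1}(e/8)^l<1$. Fix an $\bH$ for which every list of $l\le t$ columns has at most $\Delta l/4$ collisions.

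For (a), list the columns of the non-integer entries of $\bu$ in decreasing order of the distances $a_1\ge a_2\ge\cdots$ of these entries to $\Z$. Give the ones of the $l$-th column weight $a_l$. Every prefix of the list obeys the collision bound, so summation by parts shows that the collisions have total weight at most $\frac\Delta4\sum_la_l$. In each row, the distance of the entry of $\bH\bu$ to $\Z$ is at least the weight of the first one minus the weights of the collisions. Summing over the rows gives $\|\bH\bu\|_\Z\ge(\Delta-2\cdot\frac\Delta4)\sum_la_l$.

For (b), the entries of the image in one group are nonnegative integers with sum at most $W$. There are $\binom{W+128t}{128t}\le(e+eW/t)^{128t}$ such vectors.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
\emph{Parameters.} Fix an absolute constant $\beta\in(0,1/40]$ so small that
\begin{equation}\label{eq:beta}
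512\,\beta\,\lceil\log(2e/\beta)\rceil\log(e+2e/\beta)\le1/80 .
\end{equation}
Let
\[
l=\big\lfloor\tfrac14\log_2(n/k)\big\rfloor,\qquad N=\lfloor\beta rl/4\rfloor,\qquad t=\lfloor\beta N\rfloor,\qquad K=N/8 .
\]
If the constant $C$ is large, then $l\ge(4/\beta)\log(ek/r)$ and $N\ge1/\beta$. Hence $t\ge\beta N/2$, $K\ge5$ and $K\ge cr\Lambda$. Let $\bH$ be given by Lemma~\ref{lem:exp} for these $N$ and $t$.

\emph{A covering family.} Form $\Gamma_1,\dots,\Gamma_k\subseteq\{1,\dots,N\}$ from $l$ independent uniform draws each. The probability that some $r$ of these sets all miss some set of $t$ indices is at most
\[
\binom kr2^N(1-t/N)^{rl}<\exp\big(r\log(ek/r)+N-\beta rl/2\big)\le1 .
\]
So we can fix the sets such that any $r$ of them cover all but at most $t$ indices. Since $N\le kl$, we can add at most $l$ indices to each set so that every $j$ lies in some set $\Gamma_{i(j)}$.

\emph{The system.} The columns are the pairs $(i,\pi)$ with $1\le i\le k$ and $\pi\in\{0,1\}^{\Gamma_i}$. There are at most $k4^l\le\sqrt{nk}$ of them. The columns with the same $i$ form a \emph{block}. Define the linear functions
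\[
s_i(\bz)=\sum_\pi z_{i,\pi},\qquad u_{i,j}(\bz)=\sum_\pi z_{i,\pi}\,\pi_j\quad(j\in\Gamma_i),\qquad u_j(\bz)=u_{i(j),j}(\bz),
\]
and let $\bu(\bz)=(u_j(\bz))_{j\le N}$. Define $\bA_0$ and $\bB$ by
\[
\bA_0\bz=\Big(\big(s_i(\bz)\big)_i,\ \big(u_{i,j}(\bz)-u_j(\bz)\big)_{i,\,j\in\Gamma_i},\ \bH\bu(\bz)\Big),\qquad(\bB\bz)_j=\frac{2u_j(\bz)-s_{i(j)}(\bz)}{\sqrt N}.
\]
Let $\bA=w\bA_0$, with $w$ chosen below. Draw $\bv$ uniformly from $\{0,1\}^N$, and let $\zo$ select in block $i$ the restriction of $\bv$ to $\Gamma_i$. Then
\[
\bA_0\zo=(\mathbf 1,\mathbf 0,\bH\bv),\qquad\yo=(2\bv-\mathbf 1)/\sqrt N .
\]

\emph{(R1) and (R2).} Clearly $\|\yo\|_2=1$ and $\Cov(\yo)=\bI/N$. Two values of $\yo$ in a ball of radius $1/2$ differ in at most $N/4$ coordinates. By Hoeffding's inequality, such a ball has probability at most $e^{-N/8}$. By Lemma~\ref{lem:exp}(b) with $W=N$ and by (\ref{eq:beta}), $\bH\bv$ takes at most $e^{N/80}$ values.

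\emph{Integrality.} Suppose that $\bA_0\bz=\bA_0\zo$ and $\|\bz\|_0\le2k-r$. Every block of $\bz$ sums to one, so no block vanishes. Therefore at least $r$ blocks have exactly one nonzero entry, and that entry equals one. For such a block $i$ and $j\in\Gamma_i$, we have $u_j(\bz)=u_{i,j}(\bz)\in\{0,1\}$. By the covering property, $\bu(\bz)$ has at most $t$ non-integer entries. Since $\bH\bu(\bz)=\bH\bv$ is an integer vector, Lemma~\ref{lem:exp}(a) shows that $\bu(\bz)\in\Z^N$. Each $2u_j(\bz)-1$ is then odd, so $\|\bB\bz\|_2\ge1$.

\emph{(R3).} We claim that there is a finite $M$ such that
\begin{equation}\label{eq:M}
\|\bB\bz\|_2\ge1-M\|\bA_0(\bz-\zo)\|_2
\end{equation}
for all values of $\zo$ and all $(2k-r)$-sparse $\bz$. There are finitely many values and supports, so we may fix $\zo$ and a set $S$ of at most $2k-r$ columns, and consider $\bz$ supported in $S$. If $\bA_0\zo$ is not in the range of $(\bA_0)_S$, then $\|\bA_0(\bz-\zo)\|_2$ is bounded away from zero, and (\ref{eq:M}) holds for large $M$. Otherwise, subtract $(\bA_0)_S^{+}\bA_0(\bz-\zo)$ from the entries of $\bz$ in $S$, where $+$ denotes the pseudoinverse. The result $\bz'$ is supported in $S$ and satisfies $\bA_0\bz'=\bA_0\zo$. So $\|\bB\bz'\|_2\ge1$, and (\ref{eq:M}) holds with $M=\|\bB\|_2\|(\bA_0)_S^+\|_2$.

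By (\ref{eq:M}),
\[
\|\bB\bz\|_2^2\ge2\|\bB\bz\|_2-1\ge1-2M\|\bA_0(\bz-\zo)\|_2\ge1-\|\bA(\bz-\zo)\|_2^2-M^2/w^2 .
\]
Any $w$ with $w^2>\max\{M^2/\nu,150\}$ gives (R3). Finally, if $\|\bz\|_0<k$, then some block vanishes and $\|\bA(\bz-\zo)\|_2^2\ge w^2>150$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:soft}}
\begin{proof}
Let $q=\lfloor\sqrt{n/k}\rfloor$ and $N=kq$. Split the $N$ columns into $k$ blocks of size $q$. Let $\zo$ select one column in each block, uniformly and independently, and let $K=\frac k4\log q$. For large $C$ we have $q\ge16$, $5\le K\le N$ and $K\ge ck\Lambda$.

Clearly $\|\yo\|_2=1$ and $\Cov(\yo)\preceq\bI/N$. Two values of $\yo$ in a ball of radius $1/2$ agree in at least $k/2$ blocks. So the ball has probability at most $2^kq^{-k/2}\le e^{-K}$. This proves (R1), and (a) follows.

For (b), let $\gamma_0\le1/512$, $t=\lfloor4\gamma_0k\rfloor$, $w=1/(2\kappa)$ and $\nu=4\kappa^2/\gamma_0$. If $t\ge1$, take $\bH$ and $\Delta$ from Lemma~\ref{lem:exp}. If $t=0$, let $\bH$ be a zero row and $\Delta=1$. In both cases $\bH$ has at most $k\Delta$ rows. Let $\bF\bz\in\R^k$ list the block sums of $\bz$, and set
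\[
\bA=\frac w{\sqrt k}\,\big[\bF;\ \bH/\sqrt\Delta\big].
\]
Its columns have a common squared norm of at most $2w^2/k=1/(2\kappa^2k)$.

We have $\bF\zo=\mathbf 1$, so (R2) is trivial if $t=0$. If $t\ge1$, then $t\ge2\gamma_0k$. By Lemma~\ref{lem:exp}(b) with $W=k$, the logarithm of the number of values of $\bH\zo$ is at most
\[
2048\,\gamma_0k\,\lceil\log(eq/\gamma_0)\rceil\log(e+e/\gamma_0)\le C\gamma_0\log^2(1/\gamma_0)\,k\log q .
\]
This is at most $K/10$ when $\gamma_0$ is a small enough absolute constant, which proves (R2).

For (R3), let $\|\bz\|_0\le(1+\gamma_0)k$, let $k_0$ be the number of vanishing blocks of $\bz$, and let $\bu=\bF\bz-\mathbf 1$. If $k_0>\gamma_0k$, then $\|\bA(\bz-\zo)\|_2^2\ge w^2\gamma_0=1/\nu\ge1-\nu$.

Suppose $k_0\le\gamma_0k$. Write $\bz=\bz'+\bz''$, where $\bz'$ collects the blocks with exactly one nonzero entry. The nonzero blocks of $\bz''$ have at least two nonzero entries each, so $\|\bz\|_0\ge k-k_0+\|\bz''\|_0/2$. Hence $\|\bz''\|_0\le t$. The vector $\bz'$ is within $\ell^1$-distance $\|\bu\|_1$ of a $0/1$ vector, so $\|\bz'\|_\Z\le\|\bu\|_1$ and $\|\bH\bz'\|_\Z\le\Delta\|\bu\|_1$. As $\bH\zo$ is an integer vector, Lemma~\ref{lem:exp}(a) gives
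\[
\|\bz''\|_\Z\le\frac2\Delta\|\bH\bz''\|_\Z\le\frac2\Delta\|\bH(\bz-\zo)\|_1+2\|\bu\|_1 .
\]
This also holds for $t=0$, where $\bz''=\mathbf 0$. For every real $a$, the number $a-a^2$ is at most the distance from $a$ to $\Z$. Therefore
\[
k-\|\bz\|_2^2=\sum_j(z_j-z_j^2)-\sum_iu_i\le\frac2\Delta\|\bH(\bz-\zo)\|_1+4\|\bu\|_1\le\frac{\sqrt{20}\,k}{w}\|\bA(\bz-\zo)\|_2,
\]
where the last step is the Cauchy--Schwarz inequality. Dividing by $k$, we get $1-\|\bB\bz\|_2^2\le\|\bA(\bz-\zo)\|_2^2+5/w^2$. Since $5/w^2=20\kappa^2\le\nu$, (R3) holds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
We have $\E Q^\circ=(1-\tau)^2+\omega^2k+V\le2V$, and Markov's inequality gives the first claim. A successful scheme therefore returns, with probability at least $0.6$, a $k'$-sparse code with $Q(\hat\bz)\le Q^\circ+20\eps V=Q^\circ+\tau/32$. Fixing its randomness reduces the last claim to the claim for deterministic pairs, which we now prove.

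\emph{Step 1: large $m$.} We have $p\ge K\max\{1,\eps^{-4}\}$ and $\tau\ge\min\{1,\eps\}$. If $\eps\le1$, this gives $2\tau\eps p\ge2K/(\tau\eps)$. If $\eps>1$, it gives $\tau=1$ and $2\tau\eps p\ge2K$. In both cases $2\tau\eps p\ge K/\log(1+\tau\eps)$. So we may assume
\begin{equation}\label{eq:smallm}
m+1\le2\tau\eps p .
\end{equation}

\emph{Step 2: what the decoder sees.} For $\by\in\R^N$, let $\by^{[\iota]}\in\R^p$ equal $\by$ in copy $\iota$ and zero elsewhere. Restrict $\bT$ to the $p$ noisy coordinates, and let the rows of $\bP$ be an orthonormal basis of the row space of this restriction. There are at most $m$ such rows. Put
\[
\bo=\bP\big(\tau(\yo-\E\yo)^{[\iota]}+\sigma\bg\big).
\]
Then $\bT\bx$, and hence $\hat\bz$, is a function of $(\iota,\bA\zo,\bo)$.

Let $\hat\bz_j$ be the part of $\hat\bz$ in copy $j$, and let
\[
\bh=(\bB\hat\bz_1,\dots,\bB\hat\bz_J)-(\yo)^{[\iota]},\qquad\rho=\|\bh\|_2,\qquad G=\langle\bg,\bh\rangle/\rho,
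\]
with $G=0$ if $\rho=0$. The vector $\bh$ is a function of $(\iota,\zo,\bP\bg)$, and the component of $\bg$ in the kernel of $\bP$ is independent of these. Hence $\E G^2\le\E\|\bP\bg\|_2^2+1\le m+1$. By (\ref{eq:smallm}), $G^2\le20\tau\eps p$ with probability at least $0.9$.

\emph{Step 3: a good code locates $\yo$.} Since $\|\yo\|_2=1$, every $\by\in\R^N$ satisfies
\[
\|\by-\tau\yo\|_2^2-(1-\tau)^2=(1-\tau)(\|\by\|_2^2-1)+\tau\|\by-\yo\|_2^2 .
\]
Let $\hat\bz$ be $k'$-sparse. Without the noise, the contribution of copy $\iota$ to $Q(\hat\bz)-Q^\circ$ is at least
\[
\|\bA(\hat\bz_\iota-\zo)\|_2^2+(1-\tau)(\|\bB\hat\bz_\iota\|_2^2-1)+\tau\|\bB\hat\bz_\iota-\yo\|_2^2-\omega^2k .
\]
By (R3), the first two terms sum to at least $-(1-\tau)\nu\ge-\tau/640$. Also $\omega^2k\le\tau/64$. Every other copy $j$ contributes at least $\tau\|\bB\hat\bz_j\|_2^2$, and the identity block contributes a nonnegative amount. The noise adds exactly $-2\sigma\langle\bg,\bh\rangle$. Thus
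\[
Q(\hat\bz)-Q^\circ\ge\tau\rho^2-\frac\tau{32}-2\sigma G\rho\ge\frac\tau2\rho^2-\frac\tau{32}-\frac{2\sigma^2G^2}{\tau}.
\]
If $G^2\le20\tau\eps p$, then $2\sigma^2G^2/\tau\le40\eps V=\tau/16$. If also $Q(\hat\bz)\le Q^\circ+\tau/32$, then $\rho\le1/2$. We conclude that
\begin{equation}\label{eq:found}
\Pr\big[\|\bB\hat\bz_\iota-\yo\|_2\le1/2\big]\ge0.4 .
\end{equation}

\emph{Step 4: counting information.} Let $\mathcal I$ be the mutual information between $\zo$ and $(\iota,\bA\zo,\bo)$. Under the product of the two marginal laws, the event in (\ref{eq:found}) has probability at most $e^{-K}$, by (R1). The data processing inequality for relative entropy gives $\mathcal I\ge0.4K-\log2$.

On the other hand, $\iota$ is independent of $\zo$, so by (R2) the pair $(\iota,\bA\zo)$ carries at most $K/10$ of this information. By (R1) and the uniform choice of $\iota$, we have $\E\,\bo\bo^\top\preceq(\sigma^2+\tau^2/p)\bI$. Given $(\zo,\iota)$, the vector $\bo$ is Gaussian with covariance $\sigma^2\bI$. Let $\mathsf h$ denote differential entropy. Conditioning does not increase it, and the Gaussian law maximizes it for given second moments. Hence
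\[
\mathcal I\le\frac K{10}+\mathsf h(\bo)-\mathsf h(\bo\mid\zo,\iota)\le\frac K{10}+\frac m2\log\Big(1+\frac{\tau^2}{V}\Big)\le\frac K{10}+320\,m\log(1+\tau\eps),
\]
where we used $\tau^2/V=640\tau\eps$. Since $K\ge5$, we have $0.3K-\log2\ge0.16K$, and (\ref{eq:low}) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with output sparsity $\min\{k',2k\}$ and $\delta=1/3$. If $r\ge1$, then $k/r\le n/k$, so $\log(en/r)\le2\Lambda$. If $\eps\le1$, then $1/\eps\le1/\log(1+\eps)$.

For the lower bound it suffices to treat the three terms separately. Rescaling the atoms does not change the problem, so all the dictionaries below can be given unit norm atoms.

Let $\bD=\bI$, and let $\bx$ be standard Gaussian on the first $k$ coordinates and zero elsewhere. Then $Q^*=0$, so (\ref{eq:goal}) requires $\hat\bz=\bx$. If $m<k$, the conditional law of $\bx$ given $\bT\bx$ has no point masses, and this event has probability zero. Hence $m^*\ge k$, and in particular $2m^*\ge m^*+1$.

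Lemma~\ref{lem:info}, applied to the system of Lemma~\ref{lem:soft}(a), has $\tau=1$ and gives $m^*\ge ck\Lambda/\log(1+\eps)$.

If $r\ge1$, apply Lemma~\ref{lem:info} to the system of Lemma~\ref{lem:rigid} with $\nu=\eps$. Then $\log(1+\tau\eps)\le1280\eps^2$, so $m^*\ge cr\Lambda/\eps^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). The identity is $\kappa$-conditioned, so $m^*_\kappa\ge k\ge1$ as above.

If $\kappa>1/2$, use the system of Lemma~\ref{lem:soft}(a). The atoms of its hard dictionary are orthogonal, and Lemma~\ref{lem:info} gives $m^*_\kappa\ge ck\Lambda/\eps$. This suffices because $\eps+\kappa^2\ge1/4$.

If $\kappa\le1/2$, use the system of Lemma~\ref{lem:soft}(b). After the atoms are normalized, the squared smallest singular value of the hard dictionary is at least
\[
\frac{1/k+\omega^2}{1/(2\kappa^2k)+1/k+\omega^2}\ge\frac{2\kappa^2}{1+2\kappa^2}\ge\kappa^2 .
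\]
So this dictionary is $\kappa$-conditioned. Here $\log(1+\tau\eps)\le640\eps(\eps+4\kappa^2/\gamma_0)$, and (\ref{eq:low}) gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}
\begin{proof}
For the upper bound, let $\bar L(\bz)=\bar Q(\bz)+\lambda\|\bz\|_0$. By Lemma~\ref{lem:acc}, with $\cO(k\Lambda/\eps^2)$ rows the map $\bT$ is $(\eps/3)$-accurate with probability at least $2/3$. A minimizer of $L$ is $k$-sparse, so a minimizer $\hat\bz$ of $\bar L$ has $\bar L(\hat\bz)\le(1+\eps/3)\min L\le2\lambda k$. Thus $\hat\bz$ is $2k$-sparse, and
\[
L(\hat\bz)\le\frac{\bar L(\hat\bz)}{1-\eps/3}\le\frac{1+\eps/3}{1-\eps/3}\min L\le(1+\eps)\min L .
\]

For the lower bound, let $k_1=\lfloor k/2\rfloor$, $r_1=\lceil k_1/2\rceil$ and $\eps_1=4\eps$, with $\eps<1/5120$. Take the system of Lemma~\ref{lem:rigid} for $k_1$, $r_1$ and $\nu=\eps_1$. Build the hard dictionary and signal with $k_1$ and $\eps_1$ in place of $k$ and $\eps$. Then $\tau=1280\eps_1$ and $V=2$. Set $\lambda=100/k_1$.

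With probability at least $0.9$ we have $Q^\circ\le40$, and then $\min L\le Q^\circ+100\le140\le\lambda k$. So, with probability at least $0.6$, a scheme as in the theorem returns $\hat\bz$ with
\[
Q(\hat\bz)+\lambda\|\hat\bz\|_0\le Q^\circ+100+140\eps\le150 .
\]
This implies $\|\hat\bz\|_0\le\lfloor3k_1/2\rfloor=2k_1-r_1$. It also implies $\|\hat\bz\|_0\ge k_1$, by the last claim of Lemma~\ref{lem:rigid}. Hence $Q(\hat\bz)\le Q^\circ+140\eps\le Q^\circ+\tau/32$. Fix the randomness of the scheme and apply Lemma~\ref{lem:info}. This gives $m+1\ge ck\Lambda/\eps^2$, which proves the claim when $\eps$ is below a small absolute constant.
\end{proof}

\end{document}
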